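# Tensor interpolation with penalized estimators: the optimal error constant for maximum-volume crosses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross interpolation rebuilds a tensor with $d$ indices from a few of its entries, located by maximizing the volume of $r\times r$ submatrices. For matrices, its largest error is at most $(r+1)^2$ times that of the best rank-$r$ approximation. For tensor trains, the known factors grow like $r^{\Theta(\log d)}$ or involve condition numbers, and it has been open whether the sampled entries support a factor polynomial in $d$ and $r$. We show that the best factor attainable by any reconstruction rule is $\Theta(dr^3)$. The upper bound comes from viewing each entry as a linear system with noisy coefficients and solving it with a penalized estimator. It needs no assumption on conditioning. Squaring the loss leads to a closed-form tensor train with the same guarantee in root mean square. We also give crosses with factors $O(dr^2)$ and $O(dr)$, and bound the number of corrections needed to find good crosses.

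## 1. Introduction

Let $F$ be a nonzero real tensor with $d\ge2$ indices, each taking at most $n$ values. We write an index as a word $i=i_1\cdots i_d$ and put $\|F\|_\infty=\max_i|F(i)|$. A *tensor train of rank $r$* is a tensor of the form $B(i)=B^{(1)}(i_1)\cdots B^{(d)}(i_d)$, where the factors are matrices with at most $r$ rows and columns. Define
$$\varepsilon_r(F)\doteq\min\{\|F-B\|_\infty : B\text{ is a tensor train of rank } r\}.$$
We wish to recover all entries of $F$, with error comparable to $\varepsilon_r(F)$, from $O(dnr^2)$ of them.

The standard tool is the *cross interpolation* formula of Oseledets and Tyrtyshnikov (2010), widely used for high-dimensional integration and in computational physics. The entries are selected by the maximum-volume principle. When $d=2$ the error is at most $(r+1)^2\varepsilon_r(F)$ (Schneider, 2010; Goreinov and Tyrtyshnikov, 2011). Savostyanov (2014) and Osinsky (2019) extended this bound to larger $d$, but their factors are superpolynomial in $(d,r)$.

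The obstacle is that the formula multiplies the inverses of $d-1$ submatrices of $F$. The rank is typically cut off where the singular values reach the level of the approximation error. Each submatrix is then nearly singular at exactly the scale at which it is perturbed, and errors compound along the product.

We take our approach from Ávila Pires and Szepesvári (2012), who studied noisy linear systems arising in reinforcement learning. Their idea is to control the *defect* of a solution rather than its distance from the true solution. If one minimizes the observed defect plus a norm penalty weighted by the noise in the matrix, the true defect obeys a deterministic bound free of condition numbers. We show that the interpolation formula is the unpenalized solution of such a system, and that a small defect and a small norm suffice for an accurate entry.

### 1.1. Goals

A *rule* maps the sampled entries and their positions to a tensor $\hat F$. We seek a rule for which
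$$\|F-\hat F\|_\infty\le c(d,r)\,\varepsilon_r(F)\tag{1}$$
whenever the entries come from maximum-volume crosses of $F$.

We want (1) to be *polynomial*, meaning that $c$ is bounded by a polynomial in both arguments. We want it to be *unconditional*: it should not require well-conditioned submatrices, nested index sets, or a small or known value of $\varepsilon_r(F)$. We also want it to be *sharp*. Our main result provides all three. For $d\ge3$ and $r\ge4$, the optimal constant $c^*(d,r)$ in (1) satisfies
$$\frac{(d-2)\,r^3}{4800}\;\le\;c^*(d,r)\;\le\;4dr(r+1)^2 .\tag{2}$$

The rule behind the upper bound computes any requested entry from one small convex problem, but its output need not be a tensor train. The order $dr^3$ remains optimal when the output must be a train of rank $r$. We can compute such a train efficiently only if the left side of (1) is relaxed to a root mean square. We have not found a rule that is efficient, returns a train and satisfies (1) all at once.

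Section 2 derives the linear system, and Section 3 analyzes two penalized estimators for it. Section 4 applies them to maximum-volume crosses and states the lower bound. Section 5 lists the remaining questions. Proofs are collected in the appendix.

## 2. Cross interpolation of tensors

For a word $i$, let $x_k=i_1\cdots i_k$ and $y_k=i_{k+1}\cdots i_d$. The $k$th *unfolding* of $F$ is the matrix $F_k=[F(x,y)]$, whose rows are the prefixes of length $k$ and whose columns are the suffixes of length $d-k$. A tensor is a train of rank $r$ exactly when all its unfoldings have rank at most $r$ (Oseledets, 2011).

A *cross* in $F_k$ is a set $I_k$ of rows together with a set $J_k$ of columns. Fix one cross for each $1\le k\le d-1$, and let $I_0$ and $J_d$ consist of the empty word. The sampled entries are the matrices
$$P_k=F(I_k,J_k)\quad(1\le k<d),\qquad T_k(a)=F(I_{k-1},a,J_k)\quad(1\le k\le d),$$
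where $a$ ranges over the values of the $k$th index. The crosses have *maximum volume* for rank $r$ if each $P_k$ has the largest absolute determinant among square submatrices of $F_k$ of order $\min(r,\operatorname{rank}F_k)$. Such $P_k$ are invertible. The classical formula is
$$F(i)\approx T_1(i_1)P_1^{-1}T_2(i_2)\cdots P_{d-1}^{-1}T_d(i_d).\tag{3}$$

This formula can fail badly. On the alphabet $\{0,1,2\}$, let $F(i)=1$ if $i$ is constant or contains a $0$, and let $F(i)=0$ otherwise. Then $\varepsilon_2(F)\le1/2$. The crosses $I_k=\{1^k,2^k\}$, $J_k=\{1^{d-k},2^{d-k}\}$ give identity matrices $P_k$. They have maximum volume, because a $2\times2$ zero-one matrix has determinant at most $1$ in absolute value. Every $T_k(0)$ is an all-ones matrix, so (3) returns $2^{d-1}$ for the entry $F(0^d)=1$.

To see the linear system behind (3), fix $i$. Put $\theta_0=1$ and introduce unknown row vectors $\theta_k\in\mathbb R^{I_k}$, collected in $\theta=(\theta_1,\dots,\theta_{d-1})$. Define
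$$\xi_k(\theta)\doteq\theta_{k-1}T_k(i_k)-\theta_kP_k,\qquad f_i(\theta)\doteq\theta_{d-1}T_d(i_d).$$
Formula (3) solves the block bidiagonal system $\xi_1=\dots=\xi_{d-1}=0$ and reports $f_i(\theta)$. The coefficients of this system are those of a rank-$r$ train, observed with error $\varepsilon_r(F)$. We measure the defect and the size of $\theta$ by
$$\hat{\mathcal L}_i(\theta)\doteq\Big(\sum_{k=1}^{d-1}\|\xi_k(\theta)\|_2^2\Big)^{1/2},\qquad\|\theta\|\doteq\Big(\sum_{k=1}^{d-1}\|\theta_k\|_2^2\Big)^{1/2}.$$

## 3. Results

In this section the crosses are arbitrary, and $P_k$ may be singular or rectangular. All we need is that each cross, taken by itself, approximately spans its unfolding.

**Assumption 3.1.** *There are $m,\Lambda\ge1$ and $\eta\ge0$ such that the following holds for $1\le k<d$. The sets $I_k,J_k$ have at most $m$ elements. There are row vectors $\Phi_k(x)$ and column vectors $\Psi_k(y)$, of Euclidean norm at most $\Lambda$, for which*
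$$D_k(x,y)\doteq F(x,y)-\Phi_k(x)F(I_k,y),\qquad C_k(x,y)\doteq F(x,y)-F(x,J_k)\Psi_k(y)$$
*are at most $\eta$ in absolute value for all $x,y$.*

The estimators have no access to $\Phi_k$ or $\Psi_k$. Put
$$R\doteq\Lambda\sqrt{d-1},\qquad\Delta\doteq2\eta\sqrt{m(d-1)}.$$
The next lemma shows that $\Delta$ acts as the noise level of the matrix of the system.

**Lemma 3.2.** *Under Assumption 3.1, every word $i$ and every $\theta$ satisfy*
$$|F(i)-f_i(\theta)|\le R\,\hat{\mathcal L}_i(\theta)+\Delta\|\theta\|+\eta.\tag{4}$$
*Moreover, $\theta^\Phi\doteq(\Phi_k(x_k))_{1\le k<d}$ satisfies $\hat{\mathcal L}_i(\theta^\Phi)\le\Delta$ and $\|\theta^\Phi\|\le R$.*

Formula (3) makes the first term of (4) vanish and leaves the second uncontrolled. The estimators below balance the two.

### 3.1. Penalizing the unsquared defect

For $\lambda>0$, consider the estimator of Ávila Pires and Szepesvári (2012),
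$$\hat\theta_\lambda\in\arg\min_\theta\big\{\hat{\mathcal L}_i(\theta)+\lambda\|\theta\|\big\}.$$

**Theorem 3.3.** *Under Assumption 3.1, for every word $i$,*
$$|F(i)-f_i(\hat\theta_\lambda)|\le\max\Big(R,\frac\Delta\lambda\Big)\inf_\theta\big[\hat{\mathcal L}_i(\theta)+\lambda\|\theta\|\big]+\eta.$$
*For $\lambda=\Delta/R$, the right side is at most $4d\Lambda\sqrt m\,\eta$.*

This choice of $\lambda$ involves $\eta$. In our applications $\eta$ is unknown while $\Lambda$ is known. We therefore let the data determine the penalty weight, as the Lagrange multiplier of a norm constraint:
$$\hat F(i)\doteq f_i(\hat\theta),\qquad\hat\theta\in\arg\min_{\|\theta\|\le R}\hat{\mathcal L}_i(\theta).\tag{5}$$
This is a least-squares problem over a ball, with at most $(d-1)m$ unknowns.

**Theorem 3.4.** *Under Assumption 3.1, $\|F-\hat F\|_\infty\le4d\Lambda\sqrt m\,\eta$.*

### 3.2. Penalizing the squared defect

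Rule (5) treats each word separately. To obtain a tensor train, we solve the systems of all words together. Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be any product probability distribution on words, and write $\|F\|_\mu^2=\mathbb E_{i\sim\mu}F(i)^2$.

Now let $\theta$ depend on $i$, and call it *causal* if each $\theta_k$ depends only on $x_k$. Write $\hat{\mathcal L}_\mu(\theta)^2=\mathbb E\,\hat{\mathcal L}_i(\theta)^2$ and $\|\theta\|_\mu^2=\mathbb E\|\theta\|^2$. For $\rho>0$, we minimize
$$\hat{\mathcal L}_\mu(\theta)^2+\rho\|\theta\|_\mu^2\quad\text{over causal }\theta.\tag{6}$$
The comparison point $\theta^\Phi$ is causal, although it need not obey any linear recursion. The minimizer does obey one, since (6) is a linear-quadratic control problem with independent random coefficients (see, *e.g.*, Bertsekas, 1995). Set $S_{d-1}=\rho I$ and, for $k=d-1,\dots,1$,
$$X_k=P_k^\top(P_kP_k^\top+S_k)^{-1},\qquad S_{k-1}=\rho I+\sum_a\mu_k(a)\,T_k(a)(I-X_kP_k)T_k(a)^\top.$$

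**Lemma 3.5.** *Problem (6) is solved by $\theta^\rho_k=\theta^\rho_{k-1}T_k(i_k)X_k$. The resulting estimate is the tensor train*
$$F^\rho(i)\doteq f_i(\theta^\rho)=T_1(i_1)X_1T_2(i_2)\cdots X_{d-1}T_d(i_d).$$

Thus $F^\rho$ is formula (3) with $P_k^{-1}$ replaced by $X_k$. It takes $O(dnm^3)$ operations to compute. The regularizer $S_k$ depends on all later factors of the train, unlike a truncated pseudoinverse of $P_k$.

**Theorem 3.6.** *Under Assumption 3.1 with $\eta>0$, the choice $\rho=\Delta^2/R^2$ gives $\|F-F^\rho\|_\mu\le4d\Lambda\sqrt m\,\eta$.*

Knowledge of $\eta$ can again be avoided. Suppose the $P_k$ are invertible, and define $\theta^0$ and $F^0$ using $X_k=P_k^{-1}$. If $\|\theta^0\|_\mu\le2R$, put $\hat\rho=0$. Otherwise let $\hat\rho$ be the largest $\rho\in\{2^j:j\in\mathbb Z\}$ with $\|\theta^\rho\|_\mu\ge R$. Each of these norms is obtained from a forward recursion for the matrices $\mathbb E[(\theta_k^\rho)^\top\theta_k^\rho]$.

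**Theorem 3.7.** *Under Assumption 3.1 with invertible $P_k$, the value $\hat\rho$ exists and $\|F-F^{\hat\rho}\|_\mu\le6d\Lambda\sqrt m\,\eta$.*

## 4. Maximum-volume crosses: Results

Assumption 3.1 concerns one matrix at a time, so it can be verified with the theory of matrix crosses. Maximum-volume crosses satisfy it with $m=r$, $\Lambda=\sqrt r$ and $\eta=(r+1)^2\varepsilon_r(F)$.

**Theorem 4.1.** *Let the crosses have maximum volume for rank $r$, and use $\Lambda=\sqrt r$.*

*(a) Rule (5) satisfies $\|F-\hat F\|_\infty\le4dr(r+1)^2\varepsilon_r(F)$.*

*(b) A rank-$r$ train $\tilde F$ nearest to $\hat F$ in $\|\cdot\|_\infty$ satisfies $\|F-\tilde F\|_\infty\le(8dr(r+1)^2+1)\,\varepsilon_r(F)$.*

*(c) For each product distribution $\mu$, the rank-$r$ train $F^{\hat\rho}$ built for $\mu$ satisfies $\|F-F^{\hat\rho}\|_\mu\le6dr(r+1)^2\varepsilon_r(F)$.*

Part (c) also bounds the error made by integrating $F^{\hat\rho}$ against $\mu$ in place of $F$.

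No rule can improve the order $dr^3$, even with unlimited computation and a known bound on $\varepsilon_r(F)$.

**Theorem 4.2.** *Let $d\ge3$ and $r\ge4$. For every sufficiently small $\varepsilon>0$ there are tensors $F,F'$ with $n=r+1$ and $\varepsilon_r(F),\varepsilon_r(F')\le\varepsilon$ such that the following holds. The two tensors have the same unique maximum-volume crosses and the same sampled entries, and at some word $i$,*
$$|F(i)-F'(i)|\ge\frac{(d-2)\,r^3\varepsilon}{2400}.$$

Any rule returns the same answer for $F$ and $F'$, so it errs by half this amount on one of them. This completes (2). Point masses are product distributions, so part (c) of Theorem 4.1 is also sharp in the worst case over $\mu$.

The construction tempts the maximum-volume principle to spend two pivots on noise. Other crosses avoid this loss.

**Theorem 4.3.** *Let $B\ne0$ be a rank-$r$ train with $\|F-B\|_\infty\le\varepsilon$.*

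*(a) If $F$ is sampled on maximum-volume crosses of $B$, then rule (5) with $\Lambda=\sqrt r$ has error at most $4dr(r+1)\varepsilon$ at every word. For $d\ge3$, $r\ge2$ and small $\varepsilon$, no rule can guarantee less than $(d-2)r^2\varepsilon/16$ from such crosses.*

*(b) There are crosses with at most $2r$ rows and columns on which rule (5) with $\Lambda=1$ has error at most $16dr\varepsilon$ at every word.*

Finally, maximizing volume over an exponentially large unfolding is impractical. Implementations instead search for badly approximated entries and adjust the crosses. With rule (5), few adjustments are ever needed.

**Theorem 4.4.** *Let a positive $\varepsilon\ge\varepsilon_r(F)$ be known, and use rule (5) with $\Lambda=2\sqrt r$. There is a procedure that starts from empty crosses and keeps their size at most $r$. Given any word $i$ with*
$$|F(i)-\hat F(i)|>16dr(r+1)^2\varepsilon,$$
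*it changes one cross, using $\operatorname{poly}(d,n,r)$ entries and operations. However these words are chosen, none remains after at most $dr\big(1+\log_2\max(1,\|F\|_\infty/\varepsilon)\big)$ changes.*

The theorem does not bound the cost of locating such words.

### 4.1. Related work

For formula (3) on maximum-volume crosses, Savostyanov (2014, Theorem 1) obtains the factor
$$(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2,\qquad\kappa=r\,\|F\|_\infty\max_k\|P_k^{-1}\|_\infty,$$
provided that $\varepsilon_r(F)$ is small enough. Here the matrix norm is entrywise. For nested crosses, his Theorem 3 uses a telescoping argument to bound the error by
$$\frac{dr\eta}{1-d\kappa r\eta/\|F\|_\infty},$$
where $\eta$ is the largest interpolation error of an unfolding. This bound is void once $dr^2\eta\max_k\|P_k^{-1}\|_\infty\ge1$. Theorem 3.4 attains the order of its numerator without nestedness and without the denominator.

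Osinsky (2019) removed the condition number by using truncated pseudoinverses. His factor has the form $r^{\Theta(\log d)}$, and it is the best unconditional entrywise bound we know of. The baseline bound recorded by Hayes et al. (2026) for complete pivoting is exponential in $d$. Qin et al. (2022) compare against the best Frobenius error, which is a different benchmark from ours, and their factor contains a conditioning parameter raised to the power $\lceil\log_2d\rceil$. All these works analyze a particular formula. We know of no earlier lower bound for arbitrary rules on maximum-volume tensor-train crosses.

The closest algorithmic precedent is the work of Golowich et al. (2025) on language models of low logit rank. They choose the coefficient vectors along a sequence jointly, by a linear program with norm constraints, so the idea underlying (5) is already present there. Liu and Moitra (2024) had used projections for the same purpose. Both papers prove total variation guarantees for distributions learned from queries. Neither treats maximum-volume crosses or optimal constants, and neither produces a train as Lemma 3.5 does.

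Theorem 4.3(b) uses the rectangular volume argument of Mikhalev and Oseledets (2018). Theorem 4.4 combines exchange steps (Goreinov et al., 2010) with learning from counterexamples, which Beimel et al. (2000) developed for exactly low-rank weighted automata.

## 5. Conclusion and future work

Maximum-volume crosses determine a tensor up to $\Theta(dr^3)$ times its best entrywise approximation error. The superpolynomial factors in earlier bounds therefore do not reflect a shortage of information in the sampled entries. A penalized estimator attains the optimal order, and its analysis reduces to a statement about single unfoldings.

**Efficient trains with entrywise guarantees.** We have no efficient way to compute the train in Theorem 4.1(b). It would be useful to know whether some train of polynomial rank with a polynomial entrywise factor can be computed efficiently from the same entries.

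**Oversampling.** We have not proved a lower bound matching Theorem 4.3(b).

**Trees.** For hierarchical formats, the equation at a branching node is bilinear in the unknowns. Neither the convexity of (5) nor the proof of Lemma 3.2 carries over directly.

## Appendix

### A. Proofs for Section 3

**Proof of Lemma 3.2.** Regard $C_k$ and $D_k$ as tensors. Set $C_0=C_d=D_0=0$ and $\Phi_0=1$. Let $v_k=\theta_kF(I_k,y_k)$, so that $v_0=F(i)$ and $v_{d-1}=f_i(\theta)$.

For $1\le k<d$, apply the definition of $C_k$ to the rows $I_{k-1}i_k$ and to the rows $I_k$:
$$v_{k-1}=\theta_{k-1}T_k(i_k)\Psi_k(y_k)+\theta_{k-1}C_k(I_{k-1},y_{k-1}),$$
$$v_k=\theta_kP_k\Psi_k(y_k)+\theta_kC_k(I_k,y_k).$$
Subtracting and summing over $k$ gives
$$F(i)-f_i(\theta)=\sum_{k=1}^{d-1}\xi_k(\theta)\Psi_k(y_k)+\sum_{k=0}^{d-1}\theta_k\,(C_{k+1}-C_k)(I_k,y_k).$$
The term $k=0$ of the second sum is $C_1(i)$, which is at most $\eta$ in absolute value. For $k\ge1$, the vector multiplying $\theta_k$ has norm at most $2\eta\sqrt m$. The Cauchy–Schwarz inequality gives (4).

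The definitions of $D_{k-1}$ and $D_k$ give
$$\xi_k(\theta^\Phi)=(F-D_{k-1})(x_k,J_k)-(F-D_k)(x_k,J_k)=(D_k-D_{k-1})(x_k,J_k).$$
This vector has norm at most $2\eta\sqrt m$, so $\hat{\mathcal L}_i(\theta^\Phi)\le\Delta$. The bound $\|\theta^\Phi\|\le R$ is immediate. ∎

**Proof of Theorems 3.3 and 3.4.** The right side of (4) is at most $\max(R,\Delta/\lambda)[\hat{\mathcal L}_i(\theta)+\lambda\|\theta\|]+\eta$, and $\hat\theta_\lambda$ minimizes the bracket. For $\lambda=\Delta/R$, comparison with $\theta^\Phi$ gives the bound
$$2R\Delta+\eta=4(d-1)\Lambda\sqrt m\,\eta+\eta\le4d\Lambda\sqrt m\,\eta.$$
In (5), $\theta^\Phi$ is feasible. Hence $\hat{\mathcal L}_i(\hat\theta)\le\Delta$ and $\|\hat\theta\|\le R$, and (4) again gives $2R\Delta+\eta$. ∎

**Proof of Lemma 3.5.** Suppose $S_k\succ0$, and put $H_k=P_kP_k^\top+S_k$. For row vectors $z$ and $u$, completing the square gives
$$\|z-uP_k\|_2^2+uS_ku^\top=\|u-zX_k\|_{H_k}^2+z(I-X_kP_k)z^\top.$$
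Taking $u=zX_k$ shows that the symmetric matrix $I-X_kP_k$ is positive semidefinite. Hence $S_{k-1}\succeq\rho I$, and the recursion is well defined.

Let $\theta$ be causal, and take $z=\theta_{k-1}T_k(i_k)$ and $u=\theta_k$. Since $i_k$ is independent of $\theta_{k-1}$,
$$\mathbb E\|\xi_k\|_2^2+\mathbb E\,\theta_kS_k\theta_k^\top=\mathbb E\|\theta_k-\theta_{k-1}T_k(i_k)X_k\|_{H_k}^2+\mathbb E\,\theta_{k-1}(S_{k-1}-\rho I)\theta_{k-1}^\top.$$
Summing over $k$, with $\theta_0=1$ and $S_{d-1}=\rho I$, yields
$$\hat{\mathcal L}_\mu(\theta)^2+\rho\|\theta\|_\mu^2=S_0-\rho+\sum_{k=1}^{d-1}\mathbb E\|\theta_k-\theta_{k-1}T_k(i_k)X_k\|_{H_k}^2.$$
The last sum is nonnegative and vanishes at $\theta^\rho$. ∎

**Proof of Theorems 3.6 and 3.7.** By (4) and Minkowski's inequality,
$$\|F-F^\rho\|_\mu\le R\,\hat{\mathcal L}_\mu(\theta^\rho)+\Delta\|\theta^\rho\|_\mu+\eta.\tag{7}$$
Since $\theta^\Phi$ is causal, Lemmas 3.2 and 3.5 give, for $\rho>0$,
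$$\hat{\mathcal L}_\mu(\theta^\rho)^2+\rho\|\theta^\rho\|_\mu^2\le\Delta^2+\rho R^2.\tag{8}$$
For $\rho=\Delta^2/R^2$, the first two terms of (7) add up to $R\big(\hat{\mathcal L}_\mu(\theta^\rho)+\sqrt\rho\,\|\theta^\rho\|_\mu\big)$. By (8) this is at most $R\sqrt2\sqrt{2\Delta^2}=2R\Delta$. This proves Theorem 3.6.

For Theorem 3.7, work in the finite-dimensional Hilbert space of causal $\theta$, modulo $\mu$-null sets. There $\hat{\mathcal L}_\mu(\theta)=\|\mathcal A\theta-b\|$ for a linear map $\mathcal A$ and a vector $b$, so
$$\theta^\rho=(\mathcal A^*\mathcal A+\rho)^{-1}\mathcal A^*b.$$
Invertibility of the $P_k$ makes $\mathcal A$ injective, with $\mathcal A\theta^0=b$. Diagonalizing $\mathcal A^*\mathcal A$ shows that $\theta^\rho\to\theta^0$ as $\rho\to0$, that $\theta^\rho\to0$ as $\rho\to\infty$, and that $\|\theta^\rho\|_\mu\le2\|\theta^{2\rho}\|_\mu$.

It follows that $\hat\rho$ exists and that $\|\theta^{\hat\rho}\|_\mu\le2R$. If $\hat\rho=0$, the defect is zero. Otherwise $\|\theta^{\hat\rho}\|_\mu\ge R$, and (8) bounds the defect by $\Delta$. In both cases (7) is at most $3R\Delta+\eta\le6d\Lambda\sqrt m\,\eta$. ∎

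### B. Proof of Theorem 4.1

We first recall the matrix argument of Goreinov and Tyrtyshnikov (2011). Put
$$\Phi_k(x)=F(x,J_k)P_k^{-1},\qquad\Psi_k(y)=P_k^{-1}F(I_k,y).$$
By Cramer's rule and maximality, their entries are at most $1$ in absolute value. So $\Lambda=\sqrt r$ is valid.

Both $C_k(x,y)$ and $D_k(x,y)$ equal $\sigma=\det Z/\det P_k$, where $Z$ is $P_k$ bordered by row $x$ and column $y$. Suppose $\sigma\ne0$. Then $P_k$ has order $r$, and maximality bounds the entries of $Z^{-1}$ by $1/|\sigma|$. There is a matrix $E$ with entries at most $\varepsilon_r(F)$ in absolute value such that $Z-E$ is singular. A nonzero null vector satisfies $z=Z^{-1}Ez$, so
$$\|z\|_\infty\le\frac{(r+1)^2\varepsilon_r(F)}{|\sigma|}\,\|z\|_\infty.$$
Thus $\eta=(r+1)^2\varepsilon_r(F)$ is valid.

Parts (a) and (c) now follow from Theorems 3.4 and 3.7. For (b), comparing $\tilde F$ with a best approximation of $F$ gives $\|\hat F-\tilde F\|_\infty\le\|\hat F-F\|_\infty+\varepsilon_r(F)$. The triangle inequality and (a) finish the proof. ∎

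### C. Proof of Theorem 4.2

Put $q=\lfloor r/3\rfloor$, $s=r-2q$ and $\delta=q^2\varepsilon/4$. Then $q\ge r/5$ and $s\ge\max(2,r/3)$. We build one tensor for each $t\in\{1,1-\delta\}$. Throughout, $\varepsilon$ is small in terms of $d$ and $r$. We write $\mathbf 1$ for an all-ones column and $e_a$ for a unit column.

**Step 1: a block whose sampled entries do not reveal $t$.** Use the alphabet $\{0,1,\dots,s\}$. For $1\le a\le s$, define rows and matrices of dimension $s$ by
$$w(a)=e_a^\top,\quad w(0)=\tfrac12\mathbf 1^\top,\qquad W(a)=e_ae_a^\top,\quad W(0)=\tfrac ts\mathbf 1\mathbf 1^\top.$$
Let $\nu(i)$ count the zeros of a word $i$ that have a nonzero neighbor on each side. Set
$$B_t(i)=w(i_1)W(i_2)\cdots W(i_{d-1})w(i_d)^\top,\qquad G_t(i)=t^{-\nu(i)}B_t(i).$$

Consider the crosses formed by the constant nonzero words $a^k$ and $a^{d-k}$. Their matrices $P_k$ are identities. The sampled words have the form $a^{k-1}c\,b^{d-k}$ with $a,b\ne0$. A factor $t$ appears in $B_t$ at such a word only when $c$ is an interior zero, and then $t^{-\nu}$ cancels it. So the sampled entries of $G_t$ do not depend on $t$.

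On the other hand, $G_t(0^d)=B_t(0^d)=st^{d-2}/4$. When $(d-2)\delta\le1$, this gives
$$G_1(0^d)-G_{1-\delta}(0^d)\ge s(d-2)\delta/8.\tag{9}$$

**Step 2: the unfoldings of $G_t$.** Give a prefix $x$ of length $1\le k<d$ one of $s+2$ classes. Its class is $a$ if it ends in $a\ne0$. It is $z_1$ if $x$ ends in a nonzero symbol followed by $0$, and $z_2$ otherwise. Put
$$h(a)=e_a^\top,\qquad h(z_1)=\tfrac ts\mathbf 1^\top,\qquad h(z_2)=\tfrac12\mathbf 1^\top.$$
We claim that
$$t^{-\nu(x)}w(i_1)W(i_2)\cdots W(i_k)=u(x)\,h(\operatorname{class}x),\qquad0\le u(x)\le1.$$
For $k=1$ this holds with $u=1$. Appending a symbol changes the class and multiplies $u$ as follows.

| Class | Append $b\ne0$ | Append $0$ |
|---|---|---|
| $a$ | class $b$, factor $1$ if $a=b$ and $0$ otherwise | class $z_1$, factor $1$ |
| $z_1$ | class $b$, factor $1/s$ | class $z_2$, factor $2t^2/s$ |
| $z_2$ | class $b$, factor $1/2$ | class $z_2$, factor $t$ |

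All factors lie in $[0,1]$, which proves the claim. The table also shows that $a^k$ is the only prefix of class $a$ with $u=1$.

Treat suffixes in the mirror-image way, with weights $v(y)$. The count $\nu(xy)$ exceeds $\nu(x)+\nu(y)$, by one, exactly when one class is $z_1$ and the other lies in $\{1,\dots,s\}$. Therefore
$$G_t(x,y)=u(x)v(y)\,K(\operatorname{class}x,\operatorname{class}y),$$
where
$$K=\begin{pmatrix}I_s&\mathbf 1\alpha^\top\\ \alpha\mathbf 1^\top&s\beta\beta^\top\end{pmatrix},\qquad\alpha=\begin{pmatrix}1/s\\1/2\end{pmatrix},\qquad\beta=\begin{pmatrix}t/s\\1/2\end{pmatrix}.$$
Each unfolding thus has rank at most $s+2$. A nonzero minor of an unfolding uses distinct row classes and distinct column classes, so it is bounded in absolute value by a minor of $K$.

**Step 3: the minors of $K$.** All bounds in this step and the next are on absolute values. The Schur complement of $I_s$ in $K$ is
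$$Y=s(\beta\beta^\top-\alpha\alpha^\top)=\begin{pmatrix}(t^2-1)/s&(t-1)/2\\(t-1)/2&0\end{pmatrix}.$$
Its entries are at most $\delta$. The only minor of $K$ of order $s+2$ is $\det K=\det Y$, which is at most $\delta^2/4$.

The minors of order $s+1$ are, up to sign, the entries of
$$\operatorname{adj}K=\det(Y)\begin{pmatrix}I_s&0\\0&0\end{pmatrix}+Q\,\operatorname{adj}(Y)\,Q^\top,\qquad Q=\begin{pmatrix}-\mathbf 1\alpha^\top\\I_2\end{pmatrix}.$$
This is the block inversion formula, extended to singular $Y$ by continuity. Every row of $Q$ has $\ell^1$-norm at most $1$. These minors are therefore at most $\delta^2/4+\delta<2\delta$.

For order $s$, first let $t=1$. Then $K=UU^\top$, where $U$ consists of $I_s$ stacked above $\alpha\mathbf 1^\top$. Apart from the leading one, the order-$s$ minors of $U$ are at most $1/2$. The same is then true of $K$. By continuity, for small $\delta$ and both values of $t$, all non-leading order-$s$ minors of $K$ are below $1$, while the leading one equals $1$.

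Together with Step 2, this shows that the cross of constant words is the unique maximizer among order-$s$ submatrices of each unfolding of $G_t$. Its volume is $1$.

**Step 4: a block that wastes two pivots.** Let
$$M_0=I_q-\tfrac1q\mathbf 1\mathbf 1^\top+\varepsilon\mathbf 1\mathbf 1^\top,\qquad M=\operatorname{diag}(M_0,M_0).$$
The matrix $M$ is entrywise within $\varepsilon$ of a matrix of rank $2q-2$. Also,
$$M_0^{-1}=I_q-\tfrac1q\mathbf 1\mathbf 1^\top+\tfrac1{q^2\varepsilon}\mathbf 1\mathbf 1^\top.$$
So the entries of $M^{-1}$ are at most $1+1/(4\delta)\le1/(2\delta)$. By Jacobi's identity for complementary minors, the minors of $M$ of order $2q-1$ are at most $|\det M|/(2\delta)$. Those of order $2q-2$ are at most $|\det M|/(2\delta^2)$.

**Step 5: combining the blocks.** Add $2q$ new symbols to the first and last alphabets, and one new symbol $*$ to each of the others. Let $F^{(t)}$ equal $G_t$ on the old words. For new symbols $p,p'$, let it equal $M(p,p')$ on the word $p*\cdots*p'$. Let it vanish elsewhere.

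Apart from zero rows and columns, each unfolding of $F^{(t)}$ is block diagonal. Its blocks are an unfolding of $G_t$ and the matrix $M$. Replacing $M$ by its low-rank approximation makes every unfolding have rank at most $(s+2)+(2q-2)=r$. Hence $\varepsilon_r(F^{(t)})\le\varepsilon$.

A nonzero minor of order $r=s+2q$ is the product of a minor of order $s+j$ from the first block and one of order $2q-j$ from $M$, for some $j\in\{0,1,2\}$. Steps 3 and 4 bound its absolute value as follows.

- For $j=2$, it is at most $|\det M|/8$.
- For $j=1$, it is less than $|\det M|$.
- For $j=0$, it is at most $|\det M|$, with equality only for the constant words together with all of $M$.

The last choice is therefore the unique maximum-volume cross for both values of $t$. The sampled entries do not depend on $t$, by Step 1. By (9), the two tensors differ at $0^d$ by at least
$$\frac{(d-2)sq^2\varepsilon}{32}\ge\frac{(d-2)r^3\varepsilon}{2400}.\qquad∎$$

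### D. Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** If $B(x,\cdot)=\Phi_k(x)B(I_k,\cdot)$, then $|D_k(x,y)|\le(1+\|\Phi_k(x)\|_1)\varepsilon$. The analogous statement holds for columns.

(a) Maximum-volume crosses of $B$ give such exact representations, with coefficients at most $1$ in absolute value. Theorem 3.4 applies with $m=r$, $\Lambda=\sqrt r$ and $\eta=(r+1)\varepsilon$.

For the lower bound, use the trains $B_t$ of Appendix C, now with $s=r$ and $\delta=r\varepsilon$. Each partial product $w(i_1)W(i_2)\cdots W(i_k)$ is a multiple, by a number in $[0,1]$, of some $e_a^\top$ or of $\frac12\mathbf 1^\top$. The same holds for suffixes. All order-$r$ minors of the unfoldings are therefore at most $1$ in absolute value, and the constant words form maximum-volume crosses of $B_t$.

The sampled entries of $B_1$ and $B_{1-\delta}$ differ by at most $\delta/s=\varepsilon$. Take $F=B_1$, and let $F'$ be $B_{1-\delta}$ with its sampled entries overwritten by those of $B_1$. The word $0^d$ is not sampled. By (9), $F$ and $F'$ differ there by at least $(d-2)r^2\varepsilon/8$, and any rule errs by half of that on one of them.

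(b) Factor the $k$th unfolding of $B$ as $UV^\top$, where both factors have full column rank $r'\le r$. If $U$ has at most $2r$ rows, take all of them. Otherwise choose $2r$ rows $I$ maximizing $\det(U_I^\top U_I)$.

For $x\in I$, let $\Phi_k(x)$ be the corresponding unit vector. For $x\notin I$, put
$$\Phi_k(x)=U_x(U_I^\top U_I)^{-1}U_I^\top,\qquad N=U_I^\top U_I+U_x^\top U_x.$$
The matrix determinant lemma gives
$$\det N=(1+\|\Phi_k(x)\|_2^2)\det(U_I^\top U_I),\qquad\sum_{j\in I\cup\{x\}}\det(N-U_j^\top U_j)=(2r+1-r')\det N.$$
Each of the $2r+1$ summands is at most $\det(U_I^\top U_I)$. Hence $1+\|\Phi_k(x)\|_2^2\le(2r+1)/(r+1)\le2$.

Treat $V$ in the same way. Theorem 3.4 then applies with $m=2r$, $\Lambda=1$ and $\eta=(1+\sqrt{2r})\varepsilon$. Its bound is at most $16dr\varepsilon$. ∎

**Proof of Theorem 4.4.** Put $\eta=2(r+1)^2\varepsilon$. We keep each $P_k$ invertible, of order $r_k\le r$, where the empty matrix has determinant $1$. Define $\Phi_k$, $\Psi_k$, $Z$ and $\sigma$ as in Appendix B. Note that $\sigma$ vanishes on the rows $I_k$ and on the columns $J_k$.

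Given $i$, examine the following row and column pairs in each $F_k$:

- the pair $(x_k,y_k)$;
- the pairs $(xi_k,y_k)$ with $x\in I_{k-1}$;
- the pairs $(x_k,i_{k+1}y)$ with $y\in J_{k+1}$.

If one of the bordered matrices $Z$ has a minor of order $r_k$ exceeding $2|\det P_k|$ in absolute value, move the cross to that minor. Failing this, if some pair has $r_k<r$ and $|\sigma|>\eta$, enlarge the cross to $Z$.

Suppose neither change is possible. Cramer's rule then bounds the entries of $\Phi_k(x_k)$ and $\Psi_k(y_k)$ by $2$. Moreover, $|\sigma|\le\eta$ at every examined pair. For $r_k<r$ this holds because no enlargement is possible. For $r_k=r$ it follows from the argument of Appendix B, with the entries of $Z^{-1}$ now bounded by $2/|\sigma|$.

These are the only instances of Assumption 3.1 that the proof of Theorem 3.4 uses at the word $i$. With $m=r$ and $\Lambda=2\sqrt r$, that proof bounds the error at $i$ by $8dr\eta=16dr(r+1)^2\varepsilon$. This contradicts the choice of $i$, so a change is always possible.

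For each $k$, the quantity $|\det P_k|/\eta^{r_k}$ starts at $1$. It increases with each enlargement and more than doubles with each move. By Hadamard's inequality it is at most
$$(\sqrt r\,\|F\|_\infty/\eta)^{r_k}\le\max(1,\|F\|_\infty/\varepsilon)^r.$$
Each of the $d-1$ crosses is therefore enlarged at most $r$ times and moved at most $r\log_2\max(1,\|F\|_\infty/\varepsilon)$ times. ∎
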